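# The Robust Dynamic Universality of Sigmoidal Neural Networks

Claude

*Autonomous unpublished manuscript*

Kilian and Siegelmann constructed a sigmoidal network that simulates every Turing machine, provided that its weights are exactly right. We prove that a finite sigmoidal network can imitate every smooth dynamical system of a given dimension, to any accuracy, with weights that are only approximately right. There is a nonempty open set of weights such that the iterates of *every* network in it, read in suitable affine coordinates, approximate every smooth map. Neither the size of the network nor the tolerance on its weights depends on the target or on the accuracy. The same holds for an open set of diffeomorphisms. Universal dynamics was known to be locally generic, but not to survive all small perturbations. The proof constructs a machine that simulates itself more accurately than it was built.

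## 1. INTRODUCTION

A sigmoidal network with $N$ neurons is the dynamical system

$$x(t+1)=f(x(t))=\sigma(Wx(t)-\Theta),\qquad \sigma(u)=\frac{2}{1+e^{-u}}-1, \tag{1}$$

where $\sigma$ acts on each coordinate. We call the entries of $W$ and $\Theta$ the *weights*.

Such networks are universal in two familiar senses. They approximate every smooth map, if the network may change with the map and the accuracy. A single one of them performs every computation, if its weights are exact. A network that has been built or trained is fixed, and its weights are not exact. We ask whether its repertoire can nevertheless be unlimited.

**DEFINITION 1.1.** A map $f$ on a subset of $\mathbb R^N$ is *$(m,r)$-universal* if the following holds. For every $C^r$ map $g:[-1,1]^m\to\mathbb R^m$ and every $\varepsilon>0$, there are a time $T\ge1$ and an invertible affine map $\Psi$ such that $\Psi^{-1}f^T\Psi$ is defined on $[-1,1]^N$ and is within $\varepsilon$, in the $C^r$ norm, of
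$$(x,y)\mapsto(g(x),0),\qquad x\in\mathbb R^m,\quad y\in\mathbb R^{N-m}.$$

Thus one programs the network by choosing where to start it, and reads it every $T$ steps. Since $\Psi$ is affine, all the nonlinearity of $g$ comes from the network.

### 1.1. *Previous Work*

Siegelmann and Sontag [20] proved Turing universality for the saturated linear activation, and Kilian and Siegelmann [10] proved it for $\sigma$. The counters of [10] are multiplied by two factors that must be exactly reciprocal. Its authors point out the fragility of their construction, and also suggest that universality is common among neural models.

It has generally been expected not to be common among parameters. Moore [14] conjectured that universal computation in finite dimensions is never stable under perturbation. Cotler and Rezchikov [5] exclude it for structurally stable systems, and Rojas and Yampolsky [19] show that it has measure zero in the logistic family. Noise injected at every step reduces a network to a finite automaton [11]. Our perturbations, like Moore's, are arbitrary but fixed in time.

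Definition 1.1 is a version of the universal dynamics of Bonatti and Díaz [3] and of Turaev [21], who allow a nonlinear $\Psi$; see also [12]. They prove universality on residual subsets of certain open sets of diffeomorphisms. Each target is obtained by a new perturbation, so these arguments give no open set. The weaker property of having infinitely many attractors has likewise been established on residual sets [15] and for generic families [1, 2].

### 1.2. *The Results of This Paper*

We prove that *for all $m$ and $r$ there is a nonempty open set of sigmoidal networks, every one of which is $(m,r)$-universal* (Theorem 2). All $N^2+N$ weights may be perturbed independently. Finitely many of their digits therefore guarantee that the network can imitate every $m$-dimensional system with unlimited accuracy. In particular, each of these networks runs every Turing machine on any prescribed amount of tape, without error and from open sets of initial states.

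The result holds for every smooth nonpolynomial activation. It also gives open sets of universal diffeomorphisms on every manifold of large enough dimension.

### 1.3. *Techniques Used*

We construct a piecewise polynomial machine that simulates itself at a smaller scale, in such a way that the copy is closer to the design than the original. Iterating gives arbitrarily accurate copies. Self-simulation as a source of reliability comes from Gács's cellular automata [8]. In our setting there is no room for redundancy, and the faults are unknown smooth functions. We remove them in three steps.

First, we keep the simulated data tiny, as is done with the counters of [10]. Smooth faults then look like polynomials of low degree. The difficult operation is branching, which must amplify the data.

Second, we cancel the polynomials by executing the same faulty instruction in many coordinate frames. This idea comes from quantum control [4, 9, 22], where an external clock supplies the sequence of instructions. Our machine must keep its place in the sequence with the same faulty instructions.

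Third, errors in volume are the same in every frame and do not cancel. We reduce them to two numbers, which we shrink by Diophantine approximation.

Section 2 introduces the machines and states the self-repair theorem. Section 3 cancels polynomial errors, Section 4 reduces smooth errors to polynomial ones, and Section 5 proves the self-repair theorem. Section 6 passes to networks, and Section 7 treats other systems.

## 2. SWITCHING MACHINES

Throughout, $d\ge8$ is a power of two, and $\Lambda=\mathbb Z[1/q]$ for an even integer $q$ chosen in Section 3.1. Let $G$ be the group of maps $x\mapsto Ax+b$ with $A\in SL_d(\Lambda)$ and $b\in\Lambda^d$. We write $x_i\mathrel{+}=P$ for the map that adds $P$ to the $i$th coordinate. The group $G$ is finitely generated, and it is generated by the *elementary* maps $x_i\mathrel{+}=tx_j$ and $x_i\mathrel{+}=t$ with $t\in\Lambda$. We also use three *special* maps,
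$$Q:\ x_2\mathrel{+}=x_1^2,\qquad E:\ x_1\mapsto\lambda x_1,\qquad E^{-1},$$
where $\lambda\in[0.49,0.51]$ is a parameter.

**DEFINITION 2.1.** A *switching machine* is a finite list of *rules* $(D_e,g_e)$. Each domain $D_e\subset\mathbb R^d$ is compact, is the closure of its interior, and is independent of $\lambda$. The domains are *separated*: their images under some rational linear functional $\ell$ are disjoint. Each $g_e$ either lies in $G$ or has the form $hSh'$ with $h,h'\in G$ and $S$ special. The *kind* of the rule is accordingly "affine" or $S$. The machine sends $x\in D_e$ to $g_e(x)$.

Separation survives small changes of $\ell$, so we may take $\ell$ outside any finite union of proper subspaces. We often describe a machine using several *modes*. These are copies of $\mathbb R^d$, each with its own functional, and a rule may lead from one mode to another. To recover Definition 2.1, use elements of $SL_d(\mathbb Z)$ to make all the functionals proportional to $x_1$, and place the modes far apart along that axis.

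An *error* is a family $v=(v_e)$ of $C^r$ vector fields on the domains. The machine with error $v$ has the maps $g_e\circ(\mathrm{id}+v_e)$. We write $\|v\|_r$ for the $C^r$ norm. Fix $r\ge2100$; we have not tried to lower this bound.

**THEOREM 1.** *There are a switching machine $\mathscr U$, whose domains are parallelepipeds, and a nonempty $C^r$-open set $\mathscr O$ of maps on the union of these domains, with the following property. For every $F\in\mathscr O$ and $\varepsilon>0$, there are $\lambda$, an invertible affine map $h$, and times $T_e\ge1/\varepsilon$ such that the maps $h^{-1}F^{T_e}h$ are defined on the $D_e$ and form the machine $\mathscr U$ with an error of norm less than $\varepsilon$. Moreover $\|Dh\|<\varepsilon$ and $\|Dh\|^2\|Dh^{-1}\|<\varepsilon$.*

### 2.1. *Simulations and Their Errors*

Words are always written in order of execution.

**DEFINITION 2.2.** A machine $\mathscr B$ *simulates* $\mathscr A$ if there are an invertible affine *chart* $h$ and, for each rule $e$ of $\mathscr A$, a nonempty word $e_1\cdots e_k$ of rules of $\mathscr B$, such that the maps $\psi_t=g_{e_{t-1}}\circ\cdots\circ g_{e_1}\circ h$ satisfy
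$$\psi_t(D_e)\subset D_{e_t}\quad(t\le k),\qquad \psi_{k+1}=h\circ g_e .$$
The same words must work for all $\lambda$, while $h$ may depend continuously on $\lambda$. The simulation is *strict* if each $\psi_t(D_e)$ lies in the interior of $D_{e_t}$.

Simulations compose. Put $\psi^*v=(D\psi)^{-1}\,v\circ\psi$. To first order, an error $v$ of $\mathscr B$ produces the error
$$(Lv)_e=\sum_{t=1}^k\psi_t^*v_{e_t} \tag{2}$$
of $\mathscr A$. We call this sum the *error of the word*. All our maps have constant Jacobian, so $\operatorname{div}\psi^*v=(\operatorname{div}v)\circ\psi$.

For an affine vector field $w$, the error $(\partial w)_e=g_e^*w-w$ is called a *coboundary*. It is divergence free. The sum (2) telescopes on coboundaries, giving $L\partial w=\partial(h^*w)$. A coboundary can be removed by moving the chart.

**LEMMA 2.3.** *Fix a strict simulation, and let $\beta=\max_e\sum_t\sup\|(D\psi_t)^{-1}\|\,\sup\|D\psi_t\|^r$. For small $v$ and $w$, the perturbed words, read in the chart $h\circ(\mathrm{id}+w)$, form $\mathscr A$ with an error $v'$ satisfying*
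$$\|v'-Lv+\partial w\|_r\le3\beta\|v\|_r+O\big((\|v\|_r+\|w\|)^2\big).$$

*Proof.* The map $\mathrm{id}+v'_e$ is the composition of $\mathrm{id}+w$, the maps $\psi_t^{-1}(\mathrm{id}+v_{e_t})\psi_t$, and $g_e^{-1}(\mathrm{id}+w)^{-1}g_e$. By strictness this composition is defined on $D_e$. Up to quadratic terms in $C^r$, the factors differ from the identity by $w$, $\psi_t^*v_{e_t}$ and $-g_e^*w$.

Composition adds these fields, evaluated at slightly displaced points. The displacement has a quadratic effect on every term that involves at most $r-1$ derivatives of $v$. The remaining terms are $(D\psi_t)^{-1}(D^rv_{e_t}\circ\psi_t)(D\psi_t)^{\otimes r}$. Bounding them separately at the original and the displaced points gives $3\beta\|v\|_r$. ∎

### 2.2. *Two Algebraic Tools*

**LEMMA 2.4.** *Let $P\in\Lambda[x]$ involve neither $x_i$ nor $x_j$, where $i\ne j$. Then $x_i\mathrel{+}=P$ is a product of copies of $Q$ and elements of $G$. This holds in every dimension at least four, and also with $\mathbb Q$ in place of $\Lambda$.*

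*Proof.* Conjugating $Q$ gives the maps $x_i\mathrel{+}=\pm x_a^2$, and polarization gives $x_i\mathrel{+}=2x_ax_j$. The commutator of the latter with $x_j\mathrel{+}=M$ is $x_i\mathrel{+}=\pm2x_aM$. Starting from constants, and exchanging $i$ and $j$ at each step, we obtain every monomial with every coefficient. ∎

Let $\Gamma=\Gamma_d$ consist of the $d\times d$ tensor products, with either sign, of $I$, $\operatorname{diag}(1,-1)$, the coordinate swap, and the product of the last two. For $d\ge4$ this is a subgroup of $SL_d(\mathbb Z)$ of order $p=2d^2$. List it as $\gamma_1=I,\ldots,\gamma_p$, so that the first half is a basis of the matrices and $\gamma_{j+p/2}=-\gamma_j$. Then
$$\sum_\gamma\gamma=0,\qquad\sum_\gamma\gamma^{-1}A\gamma=2d(\operatorname{tr}A)I. \tag{3}$$
The list also has the *run property*: no nonempty proper run of consecutive $\gamma_j^{-1}$ sums to zero. Indeed, a run with sum zero contains both members of each pair $\{j,j+p/2\}$ that it meets, and is therefore long enough to meet every pair.

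## 3. CANCELLING POLYNOMIAL ERRORS

Call an error *tame* if it is divergence free and polynomial, of degree at most 1 on affine rules and at most 5 on special rules. The *count vector* of a word records how often each rule occurs in it.

**LEMMA 3.1.** *Let $\mathscr A$ be a machine with an integer $\chi_e$ attached to each rule. There is a machine $\mathscr A'$ simulating $\mathscr A$ such that:*

(a) *At $\lambda=\frac12$, the operator $L$ sends every tame error to a coboundary.*

(b) *The word for $e$ has count vector $c_\kappa+\chi_e(u_+-u_-)$. Here $c_\kappa$ depends only on the kind $\kappa$ of $e$, and $u_\pm$ are the count vectors of two fixed rules. Some integer vector $\chi'$ satisfies $\chi'\cdot c_\kappa=0$ for all $\kappa$ and $\chi'\cdot(u_+-u_-)=1$.*

We prove this through a chain of four simulations.

### 3.1. *Special Rules*

A *relator* is a word that equals the identity for all $\lambda$.

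**LEMMA 3.2.** *Consider words in the four letters $Q^{\pm1},E^{\pm1}$ and in rational affine maps of determinant one. Suppose that the affine maps have no error, and that each of the four letters $S$ has a divergence-free polynomial error $v_S$ of degree at most 11. For each $S$ there is a word, independent of these errors, that equals $S$ for all $\lambda$ and has error zero at $\lambda=\frac12$.*

*Proof.* At $\lambda=\frac12$, the error of a relator is a divergence-free polynomial field whose coefficients are rational linear forms in those of the $v_S$. Let $\mathscr R$ be the set of these errors. It is closed under sums and under pullback by the affine letters. We must show that $-v_S\in\mathscr R$.

*The set $\mathscr R$ is a group.* The average of a divergence-free polynomial field over $SO(d)$ is radial and divergence free, hence zero. So, on fields of bounded degree, zero lies in the relative interior of the convex hull of the rotations. Rational rotations are dense, so some positive integer combination of them vanishes on these fields. We may assume that it includes the identity. Hence $\mathscr R$ is closed under negation. Comparing the relators $QRQ^{-1}$ and $QQ^{-1}$ shows that it is also closed under pullback by $Q$.

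*Coefficients can be moved.* Let $Y=M\partial_i$, where the monomial $M$ omits $x_i$ and one more variable, and let $X\in\mathscr R$. By Lemma 2.4, $\exp(tY)^*X-X\in\mathscr R$ for all rational $t$. This expression is a polynomial in $t$. An integer combination of its values at $t,2t,3t,\ldots$ is a fixed nonzero multiple of its linear term. Thus $\mathscr R$ contains all rational multiples of the bracket $[Y,X]$.

Let $\varphi$ be a coefficient of top degree in $X$. Brackets with constant fields, and then with fields $x_i\partial_j$, produce $\varphi\partial_3$. A bracket with $x_1^kx_3\partial_2$ produces $\varphi x_1^k\partial_2$. The divergence-free homogeneous fields of degree $k$ form an irreducible $SL_d$-module [7, §15]. Hence $\varphi Y\in\mathscr R$ for every rational divergence-free polynomial field $Y$. We can now subtract the top-degree part of $X$ and repeat. The conclusion therefore holds for every coefficient $\varphi$ of every relator error.

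*These coefficients span all rational linear forms.* It suffices to show that they have no common nontrivial zero. Suppose that all relator errors vanish. If $h$ is an affine letter and $h'=S\circ h\circ S^{-1}$ is affine and independent of $\lambda$, the relators $hSh'^{-1}S^{-1}$ and $SS^{-1}$ give $h^*v_S=v_S$.

For $S=Q$ this applies to all translations, so $v_Q$ is constant. It also applies to $\operatorname{diag}(2,4,\frac18,1,\ldots,1)$ and to the sign changes of $(x_1,x_k)$ with $k\ge3$. So $v_Q=0$. For $S=E$ it applies to translations in $x_2,\ldots,x_d$ and to all even sign changes. So $v_E=P(x_1)\partial_1$ with $P$ odd, and zero divergence gives $v_E=0$. The relators $SS^{-1}$ dispose of the two inverses. ∎

We now fix $q$ to be an even multiple of all denominators in these four words.

Given $\mathscr A$, replace each special map by its word from Lemma 3.2. We implement the resulting words by a machine $\mathscr A_1$. Every word begins with an affine rule of its own, and every affine letter is a separate rule in a separate mode. Each of the four letters $S$ is a *single* rule, called as a subroutine. (The map $Q^{-1}$ is of kind $Q$.) A call with integer *address* $a$ adds $aH$ to $x_d$ and applies $S$. A rule belonging to that address then subtracts $aH$ and returns. If the addresses are distinct and the integer $H$ is large, the return rules have separated domains.

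A call has error $v_S(\cdot+aHe_d)$, which depends on its address. To remove this dependence, replace each occurrence of $S$ by $S(S^{-1}S)^k$. Choose distinct addresses so that the power sums of degree at most 5 are independent of the occurrence, both for the $k+1$ calls of $S$ and for the $k$ calls of $S^{-1}$. This is possible by Prouhet's theorem [23]: the set $\{0,\ldots,b^6-1\}$ splits into $b$ sets of size $b^5$ with equal power sums up to degree 5. Take $b$ at least the number of occurrences. Unions of disjoint translates of the splittings for $b$ and $b+1$ then give sets of any sufficiently large size.

All occurrences of $S$ now have the same error, of degree at most 11. Therefore *$Lv=0$ at $\lambda=\frac12$ for every tame error of $\mathscr A_1$ that vanishes on its affine rules.*

### 3.2. *Affine Rules*

Let $M$ be either the space of constant fields, or the space of divergence-free affine fields modulo constants. The second is the space of traceless matrices. In both cases $G$ acts through linear parts, and by (3) the sum over $\Gamma$ acts as zero.

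**LEMMA 3.3.** *Consider a finite alphabet whose values generate $G$ and are closed under inverses. Give each letter an unknown error in $M$. The errors of relators form a $G$-invariant $\Lambda$-module $\mathscr R$. There is an affine field $w$, linear in the unknowns, such that every word with value $g$ has its error in $g^*w-w+\mathscr R$.*

*Proof.* For a $\Lambda$-module $A$, write $M(A)$ for the vectors, or traceless matrices, over $A$. Errors of words lie in $M(\Phi_0)$, where $\Phi_0$ is the module of $\Lambda$-linear forms in the unknowns.

Choose words for all $\gamma$ and $\gamma^{-1}$, and let $\omega$ be the sum of the errors of the relators $\gamma\gamma^{-1}$. Given a relator $R$ with error $X$, concatenate the words $\gamma R\gamma^{-1}$, omitting $R$ when $\gamma=I$. The result has error $\omega-X$. Applying this to a relator with error $X+\omega$ gives $-X$. So $\mathscr R$ is a group, and conjugation shows that it is $G$-invariant.

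Integer combinations of elements of $G$ give every endomorphism of $M(\Lambda)$. To see this, write $u_{ij}(t)=I+tE_{ij}$. On vectors, $u_{ij}(t)-1$ is $tE_{ij}$. On matrices, $(u_{ij}(t)-1)(u_{ij}(1)-1)$ is $X\mapsto-2t\operatorname{tr}(XE_{ij})E_{ij}$. The conjugates of $E_{ij}$ span $M(\Lambda)$, and the trace pairing is perfect because $d$ is a unit. It follows that $\mathscr R=M(\Phi)$ for a submodule $\Phi\subset\Phi_0$.

Modulo $\Phi$, the error of a word depends only on its value. Let $c(g)\in M(\Phi_0/\Phi)$ be the error for the value $g^{-1}$. Then $c(gh)=c(g)+g_*c(h)$. It remains to show that $c(g)=g_*w-w$ for some $w$, whose coefficients we then lift to $\Phi_0$. The even sign changes form a group whose order is a unit. By averaging and subtracting a coboundary, we may assume that $c$ vanishes on them, and in particular on $-I$.

*Constant fields.* A linear $g$ commutes with $-I$, so $c(g)=-c(g)=0$. On translations, $c$ is additive and equivariant. The stabilizer of $e_1$ forces $c(x+e_1)=\alpha e_1$, and hence $c(x+b)=\alpha b$. Take $w=-\alpha x$.

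*Matrices.* Conjugation by $-I$ inverts translations, so $c$ vanishes on them. Let $u=u_{12}(t)$. The sign changes commuting with $u$ force $c(u)=\Delta+\alpha E_{12}+\beta E_{21}$ with $\Delta$ diagonal, and similarly for other indices. If $u'$ commutes with $u$, then
$$(u'_*-1)c(u)=(u_*-1)c(u').$$
For $u'=u_{1k}(1)$ with $k\ge3$, the left side is $(\Delta_k-\Delta_1)E_{1k}-\beta E_{2k}$, and the right side is a combination of $E_{12}$ and $E_{k2}$. So $\beta=0$ and $\Delta_k=\Delta_1$. Taking $u'=u_{32}(1)$ gives $\Delta_2=\Delta_3$. Since $\Delta$ is traceless, it vanishes.

By additivity, $c(u_{ij}(t))=t\alpha_{ij}E_{ij}$. The relation $[u_{ij}(1),u_{jk}(1)]=u_{ik}(1)$ gives $\alpha_{ik}=\alpha_{ij}+\alpha_{jk}$. Hence $\alpha_{ij}=w_j-w_i$ for some $w_1,\ldots,w_d$, and we take $w=\operatorname{diag}(w_i)$. ∎

The correcting words must now be executed by a machine with no clock.

**LEMMA 3.4.** *For either choice of $M$, every machine is simulated by one with the same special rules and the following property. If the errors of its affine rules are divergence free and affine (respectively, constant), then for some $w$ the error $Lv-\partial w$ is constant (respectively, zero) on all affine rules.*

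*Proof.* Choose an integer vector $b$ with all $|\ell(\gamma b)|$ so large that the sets $\gamma D_e$ are separated from the sets $\gamma'(\gamma''D_e+pb)$, for $\gamma,\gamma',\gamma''\in\Gamma$. Let $\tau$ be the translation by $b$. Take an alphabet as in Lemma 3.3 that contains $\mathrm{id}$, $\tau$, $\gamma_p^{-1}$ and, for each affine rule $e$, a separate letter $s_e$ with $s_e\circ\tau^p\circ\gamma_p^{-1}=g_e$.

*Tours.* The new machine has two modes. The first carries the old machine's space and its special rules. A letter $s$ is executed as a *tour* of $p$ pairs of rules. Each pair consists of a *marker*, which is a translation leading to the second mode, and a *turn*, which leads back. The $j$th turn is $\gamma_{j+1}\gamma_j^{-1}$ for $j<p$. The last turn is $s\circ\gamma_p^{-1}$, with one rule for each letter $s$. Turns are shared among all tours.

If we ignore the markers, a tour has value $s$, and its error in $M$ depends only on $s$. Call the linear part of everything executed so far the *frame*. A tour starting in frame $A$ has its marker slots in the frames $\gamma_1A,\ldots,\gamma_pA$.

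The rule $e$ is simulated by the tours of
$$\gamma_p^{-1}\;u^p\;s_e,\qquad u=R\;\tau\;\mathrm{id},$$
where $R$ is a relator. As $u$ acts trivially on $M$, the relator contributes $p$ times a fixed pullback of its error. Since $p$ is a unit, Lemma 3.3 lets us choose $R$ so that the turns have total error $g_e^*w-w$ in $M$.

*Markers.* Each marker belongs to one word and fills $p$ slots. Suppose the $i$th tour of $u$ starts in frame $A_i$. For each $i$ and each $\gamma\in\Gamma$, one marker takes the slot of that tour with frame $\gamma_k\gamma A_i$ in the $k$th copy of $u$, for $k=1,\ldots,p$. A marker $X$ takes the first slot of the word and the first $p-1$ slots of the last tour. A marker $X'$ takes the remaining slots of the first and last tours.

The frames of each marker form a coset of $\Gamma$. By (3), its errors cancel in $M$. Its translations cancel as well, whatever its vector.

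*Domains.* Let $T$ be the number of slots in the word. The *state* at time $t$, in either mode, is the image of $D_e$ in that mode after $t$ markers. We let the domain of a rule be the union of the states at which it is used. It remains to separate all states in the same mode.

A state is a set independent of the marker vectors $b_c$, displaced by $\sum_cAB_c(t)b_c$. Here $A$ is the current frame, and $B_c(t)$ is the sum of the inverse frames in which $c$ has been used. Call two states *distinguished* if some coefficient $AB_c(t)$ differs. Perturb $\ell$, choose generic integer vectors $b_c$, and multiply them by a large integer. Then all distinguished pairs are separated.

The states at times $0$ and $T$ are the $D_e$ and a common translate of them, so they are separated. For $0<t<T$, one of $B_X(t)$ and $B_{X'}(t)$ is nonzero. Such a state is therefore distinguished from those just mentioned, from the special domains, and from all states of other words.

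Finally, suppose that times $0<t<t'<T$ of one word are not distinguished. If $t\le p$ and $t'\ge T-p$, the choice of $b$ separates the two states. Otherwise $B_X=I$ at both times, or $B_{X'}=-I$ at both times. So the frames agree, and $B_c(t)=B_c(t')$ for every $c$. By the run property, the interval $(t,t']$ cannot lie within the first or last tour. It therefore contains a slot of $u^p$ and, by the run property again, all slots of that marker. Then it contains the second copy of $u$, and hence all slots of all markers of $u^p$. This gives $t\le p$ and $t'\ge T-p$, a contradiction. ∎

Apply Lemma 3.4 to $\mathscr A_1$ with constant fields, obtaining $\mathscr A_2$. Apply it to $\mathscr A_2$ with matrices, obtaining $\mathscr A_3$. Modulo coboundaries, a tame error of $\mathscr A_3$ becomes constant on the affine rules of $\mathscr A_2$, zero on those of $\mathscr A_1$, and zero on all rules of $\mathscr A$.

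### 3.3. *Equalizing the Counts*

*Proof of Lemma* 3.1. Any integer labels on the rules of $\mathscr A$ arise by summing, along the words, integer labels on the affine rules of $\mathscr A_3$. The latter can be taken positive if the former are all large. For $\mathscr A_1$ this is clear, since every affine rule is used only once. In Lemma 3.4, first adjust the label of the last turn of $s_e$ to fix the sum for $e$ modulo $p$; all other uses of that turn come in multiples of $p$. Then adjust the label of the marker $X$.

We thus obtain labels $\pi_e\ge1$ and $\chi_e$ on the affine rules of $\mathscr A_3$, whose sums along the words are a constant and the given $\chi$, respectively. Split each affine rule into $\pi_e$ rules by appending identities in new modes, and give $\chi_e$ to one of them and zero to the rest. The special rules in a word depend only on the kind of the simulated rule. So it suffices to simulate the affine rules of the split machine by affine words with counts $c+\chi_e(u_+-u_-)$, leaving the special rules alone. Such a simulation preserves tameness, and hence (a).

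One rule sends all the affine domains into a chain of new modes. Suppose their current images are $S_0\cup S_1$, with $S_0$ separated from $S_1$. We can apply an elementary map $g$ to $S_1$ alone, with the same counts on both sets. Write $g=(\beta\circ\alpha)^{-1}\circ\alpha\circ\beta$, where $\alpha,\beta$ are elementary and their linear parts fix a coordinate vector $z$. We may assume $\ell(z)\ne0$. Add $Hz$ to $\alpha$ and $2Hz$ to $\beta$, and make them rules of one mode. The set $S_0$ executes $\alpha$ and then $\beta$, and $S_1$ executes them in the other order. Both leave by the rule $(\beta\circ\alpha)^{-1}$. For large $H$ the three domains are separated.

Using this device, move the domains to distant, separated parking places. Bring each one back in turn, apply the elementary factors of its $g_e$, and park it again. Next, pass through a mode with two rules $u_+,u_-$ that are the same long translation. Fix $k>\max|\chi_e|$. The set for $e$ uses $u_+$ exactly $k+\chi_e$ times and $u_-$ exactly $k-\chi_e$ times, and a common exit rule undoes the translations. Finally, bring the sets back one at a time and return to the original mode.

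The counts are as required. Let $\chi'$ be $1$ on $u_+$, $-k$ on the exit rule, and zero elsewhere. ∎

## 4. SIMULATING MACHINES WITH AN INTERPRETER

We now define $\mathscr U$. Its control is a finite automaton that sweeps back and forth over a tape of $s$ cells with marked ends. After each sweep it issues one instruction to real registers $y_1,\ldots,y_d$. A *round* consists of two sweeps and their instructions. We fix an automaton that interprets arbitrary programs written on its tape, and that has the padding routine described below built in.

The tape is coded as in [13]. Symbols are multiples of 3 below a power of two, $B$. When the head is between cells $i$ and $i+1$, the point of $\mathbb R^d$ has $x_k=y_k$ for $k\le d-2$, and
$$x_{d-1}=0.c_i\cdots c_1+B^{-i}y_{d-1},\qquad x_d=0.c_{i+1}\cdots c_s+B^{i-s}y_d$$
in base $B$. A step to the right that reads $c$ and writes $c'$ is the rule
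$$(x_{d-1},x_d)\mapsto\big((x_{d-1}+c')/B,\ Bx_d-c\big)\quad\text{on}\quad c-\tfrac12\le Bx_d\le c+\tfrac32 .$$
Steps to the left are symmetric, and the automaton's state is the mode.

After a sweep only one coordinate holds tape. The instructions are:

- $y_i\mathrel{+}=ty_j$ with $t\in\{\pm1,\pm1/q\}$, on coordinates holding no tape;
- for $i,j\le d-2$, the maps $y_i\mathrel{+}=\pm1$, $y_i\mathrel{+}=\pm y_j^2$ and $y_i\mapsto\lambda^{\pm1}y_i$, and the test "$y_i\ge\frac12$ or $y_i\le-\frac12$";
- three identity instructions, *idle*, *up* and *down*.

Every instruction is a chain of rules in private modes. All chains have the same number of affine rules, two rules of kind $Q$, and one of kind $E^{-1}$. They have zero, one or two rules of kind $E$. This can be arranged because the identity is $QQ^{-1}$, and $Q$ is the square of a conjugate of $Q$. We put $\chi=1$ on one affine rule of each *up* chain, $\chi=-1$ on one of each *down* chain, and $\chi=0$ elsewhere.

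All domains are boxes. Apart from the tested inequalities, they are taken large enough for the programs below. In those programs the registers are bounded independently of the machine being simulated.

**LEMMA 4.1.** *Let $\mathscr A$ be any machine, let $n$ be large and even, and put $\xi=\lambda^n$. Then $\mathscr U$ strictly simulates $\mathscr A$ by words of length $n^{O(1)}$, with the following properties.*

(a) *$\|D\psi_t\|=O(\xi)$, $\|(D\psi_t)^{-1}\|=O(\xi^{-100})$, and $\|Dh^{-1}\|\le\xi^{-1-o(1)}$.*

(b) *$Lv$ is within $\xi^{1/4}\|v\|_r$, in $C^r$, of a polynomial error of degree at most 1 on affine rules and at most 5 on special rules.*

(c) *For some $K_*=n^{O(1)}$, we may prescribe the number $K_e$ of rounds and the sum $j_e$ of $\chi$ in each word, subject only to $K_*+|j_e|\le K_e$ and to any fixed polynomial bound on $K_e$.*

*Constants may depend on $\mathscr A$, $r$ and that bound, but not on $n$, $\lambda$ or the prescribed values.*

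*Proof.* Take $s=\lceil\sqrt n\,\rceil$ and write the program on the tape. The chart represents a point $x$ by the register contents $y=\xi x$. The program finds the domain containing $x$, applies $g_e$, pads the word, and restores the tape.

Treat each tape step and each instruction as one step. In register coordinates its error is a field $u_t(y)$, determined by $v$ and by the configuration of the automaton and tape. It satisfies $\|u_t\|_k=O(B^s)\|v\|_k$. For now assume $\|v\|_{r+4}\le1$. We suppress factors $\xi^{-o(1)}$, such as $B^s$ and the number of steps. Remainders are measured in the $C^r$ norm as functions of $x$.

*Implementing the Maps.* Suppose the registers hold $\theta x$, where $\theta=\xi$; later we also use $\theta=\xi^3$. Linear maps and $E^{\pm1}$ are executed directly.

To execute $y_j\mathrel{+}=\sqrt\theta\,y_i$, shrink $y_i$ by $\sqrt\theta$, add it to $y_j$, and expand it again. The commutator of this map with $y_i\mathrel{+}=t$ adds $\sqrt\theta\,t$ to $y_j$. Two such commutators give a translation by $\theta$, and hence all of $G$. At each of these steps the registers are an affine function of $x$, with derivative $O(\theta)$ and inverse derivative $O(\theta^{-3/2})$. For $\theta=\xi$, Taylor's formula shows that the step contributes to (2) an affine field plus $O(\xi^{1/2})$.

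To execute $Q$, shrink $y_2$ by $\theta$, add $y_1^2$, and expand. The inverse derivative is now $O(\theta^{-2})$. Each step contributes a quadratic field, or the pullback of one by $Q$, plus $O(\xi)$. Such a pullback has degree at most 5.

*Implementing the Tests.* After a linear map, we may assume that $x_1$ separates the domains. To decide whether $x\in D_e$, choose a polynomial $P$ with dyadic coefficients that is within $\frac1{10}$ of $1$ on $x_1(D_e)$, and of $-1$ on the other domains. We also use
$$\phi(z_2,z_3)=\big(\tfrac12(3z_2-z_2^3)-\lambda^4z_3,\ \lambda^4z_2\big).$$
This map sends each complex bidisc of radius $\frac18$ about $(\pm1,0)$ into itself. There it contracts by a factor of at least 2, and its inverse derivative is at most $2^8$. By Lemma 2.4, both $\phi$ and $z_2\mathrel{+}=P(z_1)$ can be executed within four registers.

Write $x=(X,Y)$ with $Y=(x_2,\ldots,x_5)$, and let $Z=(y_2,\ldots,y_5)$. Put $\zeta=\xi^{50}$. The *probe* is the following routine.

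1. Shrink $Z$ by $\zeta$, taking its four coordinates in rotation. Call the result $Z_0$.
2. Add $y_1$ to the first coordinate of $Z$, and shrink $Z$ by $\xi^2$. Now $Z=\xi^3z$, where $z=(x_1,0,0,0)+Z_0/\xi$.
3. At scale $\xi^3$, apply $z_2\mathrel{+}=P(z_1)$, and then apply $\phi$ exactly $4n$ times.
4. Expand the register holding $z_2$ by $\xi^{-3}$, and test its sign.
5. Undo all of the above.

The probe is the identity map, and its test answers our question.

We run it once for each of the 32 elements of $\Gamma_4$. First add $a=(2,4,6,8)$ to $Z$. In the run belonging to $\gamma$ we shall have $Z=\gamma(a+\xi Y)$. After each run the automaton finds $\gamma$ by reading $\gamma a$, using integer translations and sign tests, and restores $Z$. It then moves $Z$ to the next group element and *forgets both $\gamma$ and the answer*. After the last run it keeps the answer, and undoes $\gamma$ and $a$.

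Thus all 32 probes pass through the same configurations, and so meet the same fields $u_t$. The steps between probes contribute affine fields plus $O(\xi)$.

*Errors of the Shrinking Steps.* In item 1 and its reversal, the registers hold $(\xi X,\Delta Z)$. Here $Z=\gamma(a+\xi Y)$, and $\Delta$ is diagonal with comparable entries at most 1. The $X$-component of the contribution is affine plus $O(\xi)$. The $Y$-component is
$$\xi^{-1}\gamma^{-1}\Delta^{-1}u_t^Z(\xi X,\Delta Z).$$
The part coming from $u_t^Z(\xi X,0)$ cancels in the sum over $\gamma$. The function $\Delta^{-1}\big(u_t^Z(\cdot,\Delta Z)-u_t^Z(\cdot,0)\big)$ has bounded derivatives, so the rest is affine plus $O(\xi)$.

*Errors of the Inner Steps.* In items 2–4 and their reversals, the registers hold $(\xi X,Z_t(x_1,Z_0))$. The function $Z_t$ is holomorphic for $x_1$ in a fixed complex neighborhood of the projected domains and $|Z_0|\le c\xi$, where $c>0$ is a small constant. In item 2 it is linear, with $x_1$-derivative $O(\xi)$. In items 3 and 4 it is within $O(\xi^3)$ of a constant that depends only on the answer; for item 4 this uses $2^{-4n}\le\xi^3$. Multiplying the bounds for the individual maps gives $\|(\partial Z_t/\partial Z_0)^{-1}\|\le\xi^{-40}$.

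Let $(V^X,V^Z)$ be the total error of the inner steps of one probe, in the coordinates $(X,Z_0)$. Cauchy's estimates and Taylor's formula give
$$V^Z=V_0(X)+V_1(X)Z_0+O(\xi^{-42}|Z_0|^2),\qquad V^X=V^X(X,0)+O(|Z_0|/\xi).$$
At $Z_0=0$ the registers hold $p_t+\xi L_tX+O(\xi^3)$, where $p_t$ is constant and $L_t$ is a bounded linear map. Consequently
$$V^X(X,0)=\xi^{-1}(\text{constant})+(\text{linear})+\xi(\text{quadratic})+O(\xi^2),$$
$$\operatorname{div}(V^X,V^Z)(X,0)=\sum_t\operatorname{div}u_t=(\text{constant})+\xi(\text{linear})+O(\xi^2).$$
All coefficients are bounded, and the first expansion holds in $C^{r+1}$. It shows that the $X$-component is affine plus $O(\xi)$. Subtracting its divergence from the second expansion gives
$$\operatorname{tr}V_1(X)=(\text{constant})+\xi(\text{linear})+O(\xi^2). \tag{4}$$
Now substitute $Z_0=\zeta\gamma(a+\xi Y)$ and sum over $\gamma$. By (3), the $Y$-component is
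$$\frac1{\zeta\xi}\sum_\gamma\gamma^{-1}V^Z=8\operatorname{tr}V_1(X)\,(a/\xi+Y)+O(\xi^7).$$
By (4), this too is affine plus $O(\xi)$.

*Finite Smoothness.* The bounds on the register contents prove (a). With Cauchy's estimates they also show that all derivatives of $\psi_t$ of positive order are $O(\xi)$, and that those of $(D\psi_t)^{-1}$ are $O(\xi^{-100})$.

Now let $\|v\|_r=1$. Extend $v$ beyond the boxes and mollify at scale $\delta=\xi^{1/20}$. This gives $v=v_1+v_2$, with $\|v_1\|_{r+4}=O(\delta^{-4})$ and $\|v_2\|_i=O(\delta^{r-i})$ for $i\le r$. By the preceding analysis, $Lv_1$ is polynomial up to $\xi^{3/10-o(1)}$. By the chain rule, $\|Lv_2\|_r\le\xi^{-101}\delta^r\le\xi^4$. This proves (b).

*Padding.* Reserve a table with two fields of width $\lfloor n^{1/4}\rfloor$ for each rule. The program so far ignores their contents. After executing $e$, the padding routine copies the two fields for $e$ into binary counters and decrements them once per round. The first counter gives the number of extra rounds. The second, which carries a sign, tells in how many of them to issue *up* or *down*. Copying and erasing take a number of rounds independent of the contents. This proves (c). ∎

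## 5. THE INTERPRETER REPAIRS ITSELF

We now prove Theorem 1. Apply Lemma 3.1 to $\mathscr U$ and its labels $\chi$, obtaining $\mathscr U'$. Then apply Lemma 4.1 to $\mathscr U'$. The composition is a strict simulation of $\mathscr U$ by itself. Note that $\mathscr U'$ does not depend on $n$.

Let $\Omega=O(\sqrt n)$ be the total length of the words of $\mathscr U'$ that simulate one idle round of $\mathscr U$. Put
$$K_0=4(K_*+\max|\chi'|+1),\qquad A=\Omega K_0 .$$
We allow prescriptions in Lemma 4.1(c) up to $17\Omega AK_0$. All these numbers are $n^{O(1)}$.

For an error $v$ of $\mathscr U$, let $J_e=\log\det(I+Dv_e)$ be its *volume error*.

**LEMMA 5.1.** *Fix $n$ large enough. If $v$ is small and $\lambda$ is near $\frac12$, each of these self-simulations, with a slightly moved chart, yields an error $v'$ with*
$$\|v'\|_r\le\tfrac13\|v\|_r+C\|J\|_0,\qquad\|DJ'\|_0\le\theta\|DJ\|_0,$$
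*where $\theta=2^{-n/2}$ and $C$ depends on $n$.*

*Proof.* By Lemma 4.1(b), the first-order error of $\mathscr U'$ is a polynomial error $P$ plus a remainder of norm at most $\xi^{1/4}\|v\|_r$. Taking the divergence of (2), we get
$$\|\operatorname{div}P\|_0\le n^{O(1)}\|\operatorname{div}v\|_0+O(\xi^{1/4})\|v\|_r .$$
Subtracting $\big(\int_0^{x_1}\operatorname{div}P\big)\partial_1$ makes $P$ tame. At $\lambda=\frac12$, Lemma 3.1 sends the tame part to a coboundary $\partial w$, with $\|w\|\le C\|v\|_r$. For other $\lambda$ the discrepancy is at most $C|\lambda-\frac12|\,\|v\|_r$. The remaining terms are multiplied by a constant independent of $n$.

In Lemma 2.3 we have $\beta\le n^{O(1)}\xi^{r-100}$. Also $\operatorname{div}v=J+O(\|v\|_r^2)$. The first inequality follows.

By the chain rule, $J'_e$ is *exactly* the sum of the $J_{e_t}$ along the perturbed orbit. The sum has $n^{O(1)}$ terms, and each point of the orbit has derivative $O(\xi)$ in $x$. This gives the second inequality. ∎

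We also take $n$ so large that $10A\theta\le1$, and that each moved chart satisfies $\|Dh\|\le\frac12$ and $\|Dh\|^2\|Dh^{-1}\|\le\frac12$. The claims of Theorem 1 about $h$ and $T_e$ then hold after sufficiently many self-simulations. It remains to make $J$ small.

### *Proof of Convergence*

At each level we keep numbers $a$, $b_\kappa$ and $\rho$ with
$$|J_e-b_\kappa-a\chi_e|\le\rho \tag{5}$$
for every rule $e$ of kind $\kappa$. We arrange $b_E=0$ by replacing $\lambda$ with $\lambda e^{b_E}$. This adds $b_E$ to $b_{E^{-1}}$ and changes the error by $O(|b_E|)$. All rounds then have the same sum $\mu$ of the $b_\kappa$. So the word for a rule $e'$ of $\mathscr U'$ accumulates the volume error $K_{e'}\mu+j_{e'}a$, up to $n^{O(1)}\rho$.

To define the numbers at the next level, replace each $J_e$ by its value at the center of $D_e$, and sum along the words. By Lemma 3.1(b), the sums have exactly the form $b'_\kappa+a'\chi_e$. Thus (5) holds at the next level with $\rho'=C\|DJ\|_0$. By Lemma 5.1, $\rho_k\le\delta\theta^k$ at level $k$, where $\delta$ is small if $\rho_0$ and $\|DJ_0\|_0$ are small.

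We use three prescriptions. Their effects follow from Lemma 3.1(b) and hold up to $C\rho$.

| Step | $K_{e'}$ | $j_{e'}$ | New $\mu$ | New $a$ |
|---|---|---|---|---|
| *keep* | $K_0$ | $\chi'_{e'}$ | $A\mu$ | $a$ |
| *reduce* | $iK_0+\chi'_{e'}$ | $j$ | $\Omega(iK_0\mu+ja)$ | $\mu$ |
| *drop* | $K_0$ | $0$ | $A\mu$ | $0$ |

Every kind occurs in an idle round, so in each case $|b'_\kappa|\le2|\mu'|+C\rho$.

Let $F_0$ be $\mathscr U$ at $\lambda=\frac12$ with the error $v_e(x)=(e^{a_0\chi_e/d}-1)x$, where $a_0>0$ is small. It satisfies (5) with $a=a_0$ and $b_\kappa=\rho=0$. Let $\mathscr O$ be a neighborhood of $F_0$ so small that $\|v\|_r=O(a_0)$ and $C\delta\le a_0/(100A)$ on it.

Given $F\in\mathscr O$, we *keep* when $|\mu|\le|a|/(4A)$, and otherwise we *reduce*. In the second case, Dirichlet's theorem gives integers $1\le i\le16\Omega A$ and $j$ with
$$|iK_0\mu+ja|\le\frac{|a|}{16\Omega A}\le\frac{|\mu|}{4\Omega}.$$
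We claim that at all levels
$$|\mu_k|\le\frac{|a_k|}2,\qquad|a_{k+1}|\ge\frac{|a_k|}{5A},\qquad C\rho_k\le\frac{2^{-k}|a_k|}{100A}. \tag{6}$$
The third inequality follows from the earlier instances of the second, because $10A\theta\le1$. The first gives $|j|\le iK_0/2+1$, so the prescriptions are allowed. Up to $C\rho_k$, *keep* preserves $a$ and gives $|\mu'|\le|a|/4$, while *reduce* gives $a'=\mu$ and $|\mu'|\le|\mu|/4$. This closes the induction.

We must also check that Lemma 5.1 continues to apply. Each *reduce* multiplies $|a|$ by at most $0.51$, and all *keep* steps together change it by a bounded factor. In a *keep* step, $|\mu_k|\le\frac12(|\mu_{k+1}|+C\rho_k)$. Hence all partial sums of $\sum|\mu_k|$ are $O(a_0)$, and $\lambda$ moves by $O(a_0)$ in total. Lemma 5.1 gives
$$\|v_{k+1}\|_r\le\tfrac12\|v_k\|_r+C\big(\|J_k\|_0+|\lambda_{k+1}-\lambda_k|\big), \tag{7}$$
so $\|v_k\|_r=O(a_0)$ as well. For small $a_0$, the process never stops.

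If we *reduce* infinitely often, then $a_k\to0$. Hence $J_k\to0$, and $v_k\to0$ by (7).

Otherwise, the bounded sequence $\mu_k$ eventually satisfies $\mu_{k+1}=A\mu_k+o(1)$ with $A>1$. This forces $\mu_k\to0$. From a late level $k$, perform $l$ *drop* steps. After the first of them, the volume errors tend to zero as $k\to\infty$ with $l$ fixed. By (7), the final error is at most $O(2^{-l}a_0)+o(1)$. Choosing first $l$ and then $k$ proves Theorem 1. ∎

## 6. SIGMOIDAL NETWORKS ARE ROBUSTLY UNIVERSAL

**THEOREM 2.** *For all $m$ and $r$ there are $N$ and a nonempty open set of weights $(W,\Theta)\in\mathbb R^{N^2+N}$ for which the network* (1) *is $(m,r)$-universal.*

We may assume $r\ge2100$, and we take $d>2m$. A network has more than $d$ coordinates, and a perturbation couples the extra ones to the machine. The next lemma shows that this does no harm.

**LEMMA 6.1.** *Let $O$ be a bounded neighborhood of the domains of $\mathscr U$, and let $\mathbb B$ be the closed unit ball of $\mathbb R^{N-d}$. Let $f_0(y,z)=(F_1(y),Z(y))$ be smooth on $\overline O\times\mathbb B$, where $|Z|\le\frac12$ and $F_1$ is a local diffeomorphism that restricts to a member of $\mathscr O$. Then every $f$ sufficiently $C^{r+2}$-close to $f_0$ is $(m,r)$-universal.*

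*Proof.* Let $\eta$ be the distance from $f$ to $f_0$.

*Removing the Coupling.* We use the standard construction of a strong stable foliation [6]. Let $\hat f(y,z)=f(y,\vartheta(y)z)$, where the cutoff $\vartheta$ equals 1 near the domains and is supported in $O$. Write $D\hat f=\begin{pmatrix}A&B\\C&D\end{pmatrix}$. The block $A$ is invertible. The blocks $B$ and $D$ are $O(\eta)$ in $C^{r+1}$, and vanish off the support of $\vartheta$.

A matrix function $P(y,z)$ defines the field of subspaces $\{(P\zeta,\zeta):\zeta\in\mathbb R^{N-d}\}$. Its preimage under $D\hat f$ is defined by
$$(A-\hat PC)^{-1}(\hat PD-B),\qquad\hat P=P\circ\hat f,$$
which we extend by zero outside $O$. This operation sends a small fixed $C^{r+1}$ ball into a ball of radius $O(\eta)$, and it contracts in $C^0$. Its iterates from $P=0$ therefore converge in $C^r$. Each iterate is integrable, being a transverse preimage of a foliation, and so the limit is integrable.

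The leaves are graphs over $\mathbb B$, and $\hat f$ maps leaves into leaves. Replace the coordinate $y$ of a point by the place where its leaf meets $z=0$. This change of coordinates, $\Phi$, is $O(\eta)$-close to the identity in $C^r$. Over the domains of $\mathscr U$ it gives
$$f(y,z)=(F(y),Z_1(y,z)),\qquad F\in\mathscr O,\qquad\|Z_1-Z\|_r=O(\eta).$$

*The First $d$ Coordinates.* We may assume that the target $g$ is a polynomial with dyadic coefficients. Write points of $\mathbb R^d$ as $(x,x',x'')$ with $x,x'\in\mathbb R^m$, and put
$$H(x,x',x'')=(g(x)-\lambda^jx',\ \lambda^jx,\ \lambda^jx'').$$
For large $j$, this is close to $(g(x),0,0)$ for all $\lambda$. By Lemma 2.4, it is a product of special maps and elements of $G$. So on $[-2,2]^d$ it is one circuit of a machine whose modes form a cycle.

Fix a strict simulation of that machine by $\mathscr U$, and compose it with the copies of $\mathscr U$ given by Theorem 1. By Lemma 2.3, we obtain an affine $h$ and a time $T$ with $h^{-1}F^Th$ as close to $H$ as we wish. We can also make $1/T$, $\|Dh\|$ and $\|Dh\|^2\|Dh^{-1}\|$ as small as we wish.

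*The Other Coordinates.* Along these orbits, write the $z$-coordinate at time $t$ locally as a function $K_t$ of the *current* $y$ and the initial $z$. Then $K_{t+1}(F(y),z)=Z_1(y,K_t(y,z))$. The local inverses of $F$ have bounded derivatives, so
$$\|K_{t+1}\|_r\le C+C\eta(1+\|K_t\|_r)^r .$$
For small $\eta$, these norms stay bounded, and $\|\partial_zK_T\|\le2^{-T}$.

Let $z_0$ be the fixed point of the contraction that sends $z$ to the $z$-coordinate of $f^T(h(0),z)$. Choose $\rho$ so that both $\|Dh\|/\rho$ and $\rho^2\|Dh^{-1}\|$ are small. The derivatives of $F^Th$ are $O(\|Dh\|)$. Hence, in the chart $(y,z)\mapsto(h(y),z_0+\rho z)$, the $z$-component of $f^T$ has $C^r$ norm $O(\|Dh\|/\rho+2^{-T}+\rho)$ on $[-2,2]^N$.

*An Affine Chart.* Finally, replace $\Phi^{-1}$ by its linearization at $(h(0),z_0)$. The chart becomes affine in the original coordinates. It changes by a map that is $O(\rho^2\|Dh^{-1}\|)$-close to the identity in $C^r$, so the approximation persists on $[-1,1]^N$. ∎

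*Proof of Theorem* 2. Extend $F_0$, by the same formulas, to a neighborhood of a suitable $\overline O$. If an activation is smooth and not a polynomial, finite sums of functions $c\,\sigma(u\cdot y-\theta)$ are $C^r$-dense on compact sets [18, Theorem 4.1]. Hence some map $F_1(y)=V\sigma(Uy-\Theta)$, with $N>d$ hidden units, is a local diffeomorphism on $\overline O$ and restricts to a member of $\mathscr O$.

Let $W=UV$. The matrix $V$ has rank $d$, so we can complete $y=Vx$ to linear coordinates $(y,z)$ on $\mathbb R^N$. The network (1) depends only on $y$, and sends $y$ to $F_1(y)$. After rescaling $z$, it is a map $f_0$ as in Lemma 6.1. All nearby weights give maps that are $C^{r+2}$-close to it. ∎

**COROLLARY 6.2.** *Let $f$ be $(m,r)$-universal with $m,r\ge1$. For every map $\delta$ of $\{1,\ldots,k\}$ to itself, there are a time $T$ and disjoint, equally spaced translates $U_1,\ldots,U_k$ of a parallelepiped such that $f^T$ maps $U_i$ into the interior of $U_{\delta(i)}$. Moreover, $f$ has infinitely many attracting periodic orbits.*

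*Proof.* Take $k$ disjoint, equally spaced cubes in $[-1,1]^m$. Let $g$ send the $i$th cube to the center of cube $\delta(i)$, and apply Definition 1.1. In the chart $\Psi$, the map $f^T$ contracts each $U_i$. If $\delta$ is a cycle, we obtain an attracting periodic orbit with at least $k$ points. ∎

In particular, $\delta$ may be the transition function of a Turing machine on any fixed amount of tape.

## 7. DISCUSSION

The proof of Theorem 2 used only the smoothness of $\sigma$ and the approximation theorem.

**COROLLARY 7.1.** *Theorem 2 holds for every $C^\infty$ activation function that is not a polynomial.*

Nor did the proof use the fact that a network has only finitely many parameters.

**COROLLARY 7.2.** *Let $r\ge2100$, and let $d>2m$ be a power of two, at least 8. Every closed manifold of dimension greater than $d$ carries a nonempty $C^{r+2}$-open set of diffeomorphisms, all of which are $(m,r)$-universal in a fixed coordinate chart.*

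*Proof.* Choose distinct points $z_e$ with $|z_e|\le\frac12$. Near $D_e\times\mathbb B$, put $f(y,z)=(F_0(y),z_e+\eta z)$. For small $\eta>0$, this is an orientation-preserving embedding of finitely many disjoint discs. By the disc theorem [16], such an embedding extends to a compactly supported diffeomorphism of $\mathbb R^N$. Place it in a chart and apply Lemma 6.1. ∎

By Corollary 6.2, none of these diffeomorphisms can be approximated by ones with finitely many attractors. The density conjectured by Palis [17] thus fails in these dimensions and topologies.

The results have two limitations. The chart $\Psi$ and the time $T$ depend on the actual weights as well as on the target, and we give no bounds on them. In addition, each chart provides a finite amount of memory. We have not constructed a single encoding in which a computation can acquire more tape as it runs, which is the setting of the conjectures in [5, 14].

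The initial state must become more precise as the task becomes harder. The weights need not: a fixed finite number of their digits suffices for every task.

## REFERENCES

1. Berger, P. (2016), Generic family with robustly infinitely many sinks, *Invent. Math.* **205**, 121–172.
2. Berger, P., and Biebler, S. (2026), $C^\infty$-Kolmogorov typicality of maps exhibiting infinitely many sinks, arXiv:2612.43810.
3. Bonatti, C., and Díaz, L. J. (2002), On maximal transitive sets of generic diffeomorphisms, *Publ. Math. IHÉS* **96**, 171–197.
4. Bouland, A., and Giurgica-Tiron, T. (2021), Efficient universal quantum compilation: An inverse-free Solovay–Kitaev algorithm, arXiv:2112.02040.
5. Cotler, J., and Rezchikov, S. (2024), Computational dynamical systems, arXiv:2409.12179.
6. Hirsch, M. W., Pugh, C. C., and Shub, M. (1977), "Invariant Manifolds," Lecture Notes in Mathematics, Vol. 583, Springer-Verlag, Berlin.
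7. Fulton, W., and Harris, J. (1991), "Representation Theory: A First Course," Springer-Verlag, New York.
8. Gács, P. (2001), Reliable cellular automata with self-organization, *J. Statist. Phys.* **103**, 45–267.
9. Khodjasteh, K., and Viola, L. (2009), Dynamically error-corrected gates for universal quantum computation, *Phys. Rev. Lett.* **102**, 080501.
10. Kilian, J., and Siegelmann, H. T. (1996), The dynamic universality of sigmoidal neural networks, *Inform. and Comput.* **128**, 48–56.
11. Maass, W., and Orponen, P. (1998), On the effect of analog noise in discrete-time analog computations, *Neural Comput.* **10**, 1071–1095.
12. Mints, D., and Turaev, D. (2026), High order tangencies, paratangencies, and universal dynamics, arXiv:2611.29561.
13. Moore, C. (1990), Unpredictability and undecidability in dynamical systems, *Phys. Rev. Lett.* **64**, 2354–2357.
14. Moore, C. (1998), Finite-dimensional analog computers: Flows, maps, and recurrent neural networks, *in* "Unconventional Models of Computation," pp. 59–71, Springer-Verlag, Singapore.
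15. Newhouse, S. E. (1974), Diffeomorphisms with infinitely many sinks, *Topology* **13**, 9–18.
16. Palais, R. S. (1960), Extending diffeomorphisms, *Proc. Amer. Math. Soc.* **11**, 274–277.
17. Palis, J. (2000), A global view of dynamics and a conjecture on the denseness of finitude of attractors, *Astérisque* **261**, 335–347.
18. Pinkus, A. (1999), Approximation theory of the MLP model in neural networks, *Acta Numer.* **8**, 143–195.
19. Rojas, C., and Yampolsky, M. (2026), The computational capacity of the logistic family, arXiv:2611.03028.
20. Siegelmann, H. T., and Sontag, E. D. (1995), On the computational power of neural nets, *J. Comput. System Sci.* **50**, 132–150.
21. Turaev, D. (2015), Maps close to identity and universal maps in the Newhouse domain, *Comm. Math. Phys.* **335**, 1235–1277.
22. Viola, L., and Knill, E. (2003), Robust dynamical decoupling of quantum systems with bounded controls, *Phys. Rev. Lett.* **90**, 037901.
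23. Wright, E. M. (1959), Prouhet's 1851 solution of the Tarry–Escott problem of 1910, *Amer. Math. Monthly* **66**, 199–201.
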